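# Controlling for Multidimensional Confounding with Single-Index Proxies and No Negative Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double and triple proxy approaches to unobserved confounding both rely on a negative control: a proxy whose distribution, given the confounder, does not depend on treatment. Without one, Deaner (2022) recovers the confounder only up to a different reordering in each treatment arm, and obtains bounds. We show that a continuous confounder of dimension $d\ge2$ can be aligned across arms with no negative control. We maintain conditions under which three proxies identify the latent structure within each stratum. We also assume that $d+1$ observables have conditional means that increase in fixed indices of the confounder, namely its $d$ coordinates and one unknown composite. Treatment, and even the outcome, may change every link function and noise distribution. Causal effects are then point identified if the support is a bounded box or a bounded smooth region and the composite is regular up to the boundary. For generic smooth composites they are also point identified on unbounded supports. Under rank invariance of conditional means, the outcome can supply the composite. Identification can fail when $d=1$, when the composite is dropped, or when the composite is linear on $\mathbb R^d$. On a box, and under smoothness conditions, the alignment is Lipschitz stable.

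---

Measurements of a confounder are often taken too late. Suppose that aptitude determines both who enrolls in an educational program and how well students do afterwards, and that every available test was taken after the program. The program presumably changed the scores. If participants score higher, we cannot tell directly how much of the gap reflects their aptitude and how much reflects the program.

Proxy methods avoid this difficulty by assumption. The double proxy approach of Miao, Geng and Tchetgen Tchetgen (2018) needs a proxy that is independent of treatment given the confounder. So does each point identification theorem in the triple proxy approach of Deaner (2022), which builds on Hu and Schennach (2008). In that approach, three conditionally independent proxies reveal the latent types within a treatment arm, and the unaffected proxy shows which treated type corresponds to which untreated type. Deaner's Appendix A drops the unaffected proxy. It obtains bounds under a rank invariance condition, and these collapse to a point only if the conditional average effect is constant.

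In this work we show that types can be matched without an unaffected proxy when the confounder has at least two dimensions. We assume that treatment does not change *which combination of skills* the mean score on a test reflects, although it may change how that combination is converted into scores. Given one test for each skill and one for a composite, the rates at which skills substitute for each other in the composite supply a common scale.

Our main result combines this assumption with conditions that identify the latent types within each arm. It gives point identification on bounded supports, under regularity at the boundary, and on unbounded supports for generic smooth composites. No parametric form is imposed on the composite or on selection into treatment. The same argument aligns strata defined by the outcome, so every proxy may be affected by both treatment and outcome.

The alignment problem appears for binary confounders in Allman et al. (2015), and Guo, Ogburn and Shpitser (2025) describe how the unaffected proxy resolves it. Recent work relaxes other requirements of proxy methods while retaining some valid proxy. Yu, Shi and Tchetgen Tchetgen (2025) allow some candidate proxies to be invalid. Vollmer, Pfister and Weichwald (2026) use a single valid proxy with a known error distribution. In psychometrics the corresponding requirement is measurement invariance (Meredith, 1993). Our index restriction is a form of weak separability, used for other purposes by Vytlacil and Yildiz (2007).

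The geometry we use is classical. The level sets of $d+1$ indices form a *web* (Blaschke and Bol, 1938). That trade-offs determine scales is the basis of Debreu (1960) and of conjoint measurement theory, where Luce and Cohen (1983) study the relevant symmetries. Dufour and Jean (1985) show that continuous maps between smooth webs are smooth. We prove the versions of these facts that we need. Our contribution is to use them to identify causal effects, to characterize the identified set, and to establish stability of the alignment.

Section 1 gives an example. Section 2 treats a single stratum, and Section 3 contains the main results. Section 4 concerns stability and Section 5 concludes. Proofs are in the appendix.

### Notation and Technicalities

The treatment $X$ is binary and takes each value with positive probability. The outcome is $Y=Y(X)$, and $Z$, $V$ and $C$ are vectors of proxies. The confounder $W$ takes values in $\mathcal W\subset\mathbb R^d$, a connected open set equal to the interior of its closure. Its projection on the $j$-th axis is the interval $I_j$.

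A *box* is a product of nondegenerate intervals, and "increasing" means strictly increasing. A *rescaling* is a map $w\mapsto(\varphi_1(w_1),\dots,\varphi_d(w_d))$ with each $\varphi_j$ continuous and increasing. We write $g_j$ for $\partial g/\partial w_j$.

A *structure* is a joint law of the observed and unobserved variables that satisfies the maintained assumptions. Two structures are *equivalent* if they give the same law to $(X,Y,Z,V,C)$. An object is *identified* if it takes one value in all structures equivalent to the true one.

## 1 A Motivating Example

Let $W_1$ and $W_2$ be aptitudes for mathematics and reading, each ranging over $(0,1)$ in both arms. After the program, students take tests in each subject. The expected score in subject $j$ is $m_{jx}(W_j)$, where the increasing function $m_{jx}$ is unknown and depends on treatment status $x$.

Suppose we have dealt with the noise in the scores. Because $m_{jx}$ is unknown, we learn only about $U_j$, a student's percentile in subject $j$ *within her own arm*. The median participant and the median non-participant may have very different aptitudes, so we cannot simply match on $U$.

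Now suppose the expected score on a science test is $m_{0x}(W_1+W_2)$, where $m_{0x}$ is again unknown. Let $Q_{jx}$ be the quantile function of $W_j$ in arm $x$. The mean science score at percentiles $u$ is
$$G_x(u)=m_{0x}\big(Q_{1x}(u_1)+Q_{2x}(u_2)\big).$$
If these functions are smooth with positive derivatives, the marginal rate of substitution is
$$\rho_x(u)=\frac{\partial G_x/\partial u_1}{\partial G_x/\partial u_2}=\frac{Q_{1x}'(u_1)}{Q_{2x}'(u_2)}.$$
The effect of treatment on the science score has cancelled. Since $Q_{1x}(0)=0$ and $Q_{1x}(1)=1$,
$$Q_{1x}(u_1)=\frac{\int_0^{u_1}\rho_x(t,u_2)\,dt}{\int_0^1\rho_x(t,u_2)\,dt}.$$
We recover $Q_{2x}$ in the same way. The two arms are now on one scale, and we can adjust for aptitude.

Intuitively, where an arm contains few students, one percentile of mathematics represents a large gain in aptitude. We detect this because it takes many percentiles of reading to offset that gain.

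This calculation is familiar from additive models with an unknown link (Horowitz, 2001). Below we show that the conclusion survives when the sum is replaced by an unknown, non-additive function.

## 2 Identification Within a Stratum

The researcher chooses a stratifying variable, either $R=X$ or $R=(X,Y)$. The second choice allows the outcome to affect every proxy. Statements about each stratum $R=r$ are understood to hold for almost every $r$.

**Assumption 1 (Ignorability and overlap).** $Y(x)\perp X\mid W$ for $x=0,1$. In each stratum, $W$ has a Lebesgue density that is positive on $\mathcal W$.

Let $O=(C,Y)$, where $C$ may be empty.

**Assumption 2 (Three proxies).** In each stratum:

i. $Z$, $V$ and $O$ are jointly independent given $W$.

ii. If $\delta(W)$ is square integrable and $E[\delta(W)\mid V]=0$, then $\delta(W)=0$.

iii. The map from $w$ to the law of $O$ given $W=w$ is one-to-one.

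These are conditions of the kind used by Hu and Schennach (2008). We add a regularity condition that permits a short, self-contained argument. The researcher maintains one of its two versions.

**Assumption 3 (Regularity).** In each stratum:

a. $Z$ and $V$ have the same conditional law given $W$; or

b. there are bounded functions $c_1,c_2,\dots$ whose expectations determine any law of $O$, such that each finite product of the variables $E[c_k(O)\mid W]$, with repetitions allowed, equals $E[h(Z)\mid W]$ for some square integrable $h(Z)$.

Version (a) describes two parallel forms of a test battery. Version (b) asks for bridge functions, as in the double proxy literature.

**Lemma 2.1.** *Consider two equivalent structures that satisfy Assumptions 2 and 3, with confounders $W$ and $W'$. In each stratum there are one-to-one measurable maps $L$ and $L'$ such that $(L(W),Z,V,O)$ and $(L'(W'),Z,V,O)$ have the same law.*

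The lemma is a version of the Hu–Schennach diagonalization argument. For finite mixtures, related arguments appear in Bonhomme, Jochmans and Robin (2016) for case (a), and in Mazaheri, Squires and Uhler (2025) for case (b). Our point identification theorem uses Assumptions 2 and 3 only through this lemma.

The maps $L$ and $L'$ depend on the stratum. Nothing so far connects the types in one stratum with those in another.

## 3 Identifying Causal Effects

### Objects of Interest

Let $W^*$ be the vector of *population* percentiles of the coordinates of $W$. Our target is the joint law of $(Y(x),X,W^*)$ for each $x$. It determines quantile treatment effects. When the means exist, it also determines the average effect, the effect on the treated, and the conditional average effect at almost every vector of percentiles. We write $\mu_x(w)=E[Y(x)\mid W=w]$.

### 3.1 Single-Index Tests

The researcher designates $d+1$ integrable components $S_0,\dots,S_d$ of $(Z,V,C,Y)$, which we call tests.

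**Assumption 4 (Single-index tests).** There are continuous increasing functions $m_{jr}$, and a continuous function $g$ that is increasing in each coordinate on every box in $\mathcal W$, such that
$$E[S_j\mid W=w,R=r]=m_{jr}(w_j),\qquad j=1,\dots,d,\tag{3.1}$$
$$E[S_0\mid W=w,R=r]=m_{0r}\big(g(w)\big).\tag{3.2}$$

All of these functions are unknown. The links $m_{jr}$ may vary freely with $r$, but the composite $g$ may not. Only conditional means are restricted.

Equation (3.1) is Assumption 9 of Deaner (2022), which adapts Freyberger (2021), applied to the mean separately in each stratum. It can be read as a choice of coordinates, in which $W_j$ is whatever scalar index test $j$ measures. These $d$ indices must together determine the confounder.

Some coordinates of $W$ may be observed. A correctly measured continuous covariate can be included in each proxy vector and serve as its own test. Thus $d=2$ covers one latent trait together with one covariate that enters the composite but not the trait's own test.

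For an example in which treatment and outcome affect every proxy, take $R=(X,Y)$ and
$$Z_j=m_j(W_j,X,Y)+s_j(X,Y)\varepsilon_j,\qquad j=1,\dots,d.$$
Generate $V_j$ and $C_j$ by the same equations with fresh errors, and generate one further component $C_0$ with $g(W)$ in place of $W_j$. Let the errors be independent standard normals, independent of $(W,X,Y)$. Let $s_j>0$, and let $m_j$ be continuous and increasing in its first argument. If the scores are integrable, Assumptions 2, 3.a and 4 hold with $S_j=C_j$. Assumption 2.ii follows because convolution with a Gaussian is injective.

### 3.2 Point Identification

A *symmetry* of $g$ is a rescaling $\sigma$ of $\mathcal W$ onto itself such that
$$g\circ\sigma=\psi\circ g$$
for some continuous increasing $\psi$. The symmetries form a group $\Gamma$. A symmetry relabels the latent types while preserving their ranking on every test.

**Theorem 3.1 (Point Identification).** *Suppose Assumptions 1–4 hold and $d\geq2$. If $\Gamma$ contains only the identity, then the law of $(W,X,Y,Z,V,C)$ is identified up to a single rescaling of $W$, and the law of $(Y(x),X,W^*)$ is point identified for $x=0,1$. This is so in each of the following cases.*

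*i. $\mathcal W$ is a bounded box, and $g$ extends to its closure as a continuous function that is increasing in each coordinate.*

*ii. $\mathcal W$ is bounded with a $C^1$ boundary, and $g$ is $C^1$ with partial derivatives that are bounded and bounded away from zero.*

*iii. $d=2$, $g$ is $C^3$ with positive partial derivatives, and $\kappa=\partial_1\partial_2\log(g_1/g_2)$ satisfies $0<\int_{\mathcal W}|\kappa|<\infty$.*

*iv. $g=g^0+\chi P$ has positive partial derivatives. Here $g^0$ and $\chi>0$ are any given $C^\infty$ functions, and $P$ is a polynomial of degree at most 11 whose coefficients lie outside a Lebesgue null set determined by $g^0$ and $\chi$.*

Conditions i–iv need hold only for the true structure.

Cases i and ii involve no genericity requirement and include linear composites. They use the fact that all strata share the same bounded support. Case i needs no differentiability.

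Cases iii and iv allow unbounded supports. The function $\kappa$ is the Blaschke curvature of the web, which measures departure from additivity. For example, case iii covers $g(w)=w_1+w_2+b(w)$ on $\mathbb R^2$ for every nonzero, compactly supported $C^3$ function $b$ with $|\partial_jb|<1$.

In case iv, suppose $g^0$ has positive partial derivatives. We can then choose $\chi$ so that $g$ also has them for all small $P$. Thus, however symmetric $g^0$ may be, almost every small perturbation in this family gives point identification. The proof is local and uses neither boundaries nor tails.

### 3.3 The Outcome as the Composite Test

With $R=X$ we may take $S_0=Y$, and then no composite test score is needed. Equation (3.2) holds with $g=\mu_0$ if $\mu_0$ is continuous and increasing in each coordinate, and $\mu_1$ is a continuous increasing function of $\mu_0$. In words, the two mean potential outcomes rank the latent types in the same way. Deaner and Kwon (2025) use such a condition with observed covariates in regression discontinuity designs.

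When both means are continuous, this common ranking follows from Assumption 10 of Deaner (2022), which makes $\mu_1-\mu_0$ a nondecreasing function of $\mu_0$. His Theorem A.1 uses that assumption to bound average effects between the smallest and largest conditional average effects.

Our result concerns the same design, in which treatment may affect both $Z$ and $V$ and the outcome is the third proxy. Under Assumptions 1–3, it replaces those bounds by a point if (3.1) holds, $d\ge 2$, and $\mu_0$ satisfies one of conditions i–iv. The conditional average effect need not be constant.

### 3.4 The Identified Set

When symmetries exist, they account for all of the remaining ambiguity. Let $F_0(y\mid w)=P(Y(0)\le y\mid W=w)$.

**Theorem 3.2 (Sharp Identified Set).** *Suppose Assumptions 1–4 hold with $R=X$ and $d\ge2$, and $g$ is $C^1$ with positive partial derivatives. The identified set for the distribution function of $Y(0)$ given $X=1$ consists exactly of the functions*
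$$y\mapsto E\big[F_0(y\mid\sigma(W))\,\big|\,X=1\big],\qquad\sigma\in\Gamma.$$
*Moreover, fix distinct points $p$ and $q$ joined by a segment in $\mathcal W$ parallel to the first axis. Each $\sigma=(\varphi_1,\dots,\varphi_d)\in\Gamma$ is determined by the $d+1$ numbers $\sigma(p)$ and $\varphi_1(q_1)$.*

So at most $d+1$ constants remain unknown. The next result shows that the second dimension, the composite, and some condition such as i–iv are all needed in Theorem 3.1.

**Theorem 3.3 (Failure of Identification).** *Suppose Assumptions 1–4 hold with $R=X$.*

*i. Let $\mathcal W$ be a box and let $\mu_0$ be bounded and continuous. If $d=1$, or if (3.2) is removed from the maintained assumptions, then the identified set for $E[Y(0)\mid X=1]$ contains the whole interval $(\inf\mu_0,\sup\mu_0)$.*

*ii. Let $\mathcal W=\mathbb R^d$ and $g(w)=\sum_jw_j$. Then every map $w\mapsto\lambda w+b$ with $\lambda>0$ is a symmetry. If $\mu_0=g$ and $W$ is integrable, then every real value of $E[Y(0)\mid X=1]$ is compatible with the data.*

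## 4 Stability of the Alignment

The calculation in Section 1 differentiates the mean score, which might suggest that alignment is ill-posed. On a box, and under the conditions below, it is well-posed.

Take $R=X$ and let $\mathcal W$ be a box. As in Section 1, let $U$ be the vector of within-arm percentiles and let $G_x(u)=E[S_0\mid U=u,X=x]$. Lemma 2.1 and (3.1) identify $G_x$. Let $\varphi^*$ be the rescaling of $[0,1]^d$ that sends a type's percentiles among the untreated to its percentiles among the treated. Then
$$G_1\circ\varphi^*=\psi^*\circ G_0,\qquad\psi^*=m_{01}\circ m_{00}^{-1}.\tag{4.1}$$

**Theorem 4.1 (Lipschitz Stability).** *In this setting, suppose Assumptions 1–4 hold and $d\ge2$. Suppose $G_0$ extends to a $C^1$ function on $[0,1]^d$ with positive partial derivatives, $\varphi^*$ is Lipschitz, and $\psi^*$ is $\Lambda$-Lipschitz with a Lipschitz inverse. Let $\sup|\hat G_x-G_x|\le\epsilon$ for $x=0,1$. Let $(\hat\varphi,\hat\psi)$ come within $\eta$ of minimizing*
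$$\sup_u\big|\hat G_1(\varphi(u))-\psi(\hat G_0(u))\big|$$
*over rescalings $\varphi$ of $[0,1]^d$ onto itself and $\Lambda$-Lipschitz functions $\psi$ on $\mathbb R$. Then*
$$\sup_u|\hat\varphi(u)-\varphi^*(u)|\le M(\epsilon+\eta),$$
*where $M$ does not depend on $\epsilon$, $\eta$ or the $\hat G_x$.*

The alignment therefore inherits any uniform rate at which the $G_x$ can be estimated, and no derivatives need be estimated. The result is a nonlinear counterpart of the stability of Cauchy's functional equation (Hyers, 1941).

## 5 Conclusion and Further Comparison with Negative Controls

A negative control matches latent types by requiring that the distribution of a proxy be unchanged by treatment. Given identification within strata and the conditions of Theorem 3.1, it suffices instead that $d+1$ rankings of the types be unchanged. This works for multidimensional confounders and can fail completely for scalar ones.

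The two assumptions are non-nested, and ours is substantive. It has testable implications: by (4.1), if $G_0$ is an increasing function of an additive index, then so is $G_1$. But it cannot be fully tested. Suppose treatment rescales the skills themselves, and the composite test combines the *new* skills through the same $g$. Then our procedure matches on post-treatment skills, which need not remove confounding. The composite must be an index of pre-treatment traits.

We do not provide convergence rates for estimating the $G_x$ from noisy proxies. Theorem 4.1 shows that, under its conditions, alignment costs nothing further in the rate.

## A Proofs

**Proof of Lemma 2.1.** Fix a stratum in which both structures give the same law to $(Z,V,O)$, and condition on it throughout. Let $c_1,c_2,\dots$ be bounded functions whose expectations determine a law of $O$. Under 3.b, use those supplied by the first structure.

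Put $L_k=E[c_k(O)\mid W]$ and $L_k'=E[c_k(O)\mid W']$. By Assumption 2.iii, the sequence $L$ is a one-to-one Borel function of $W$, so it generates the same $\sigma$-field. The same holds for $L'$ and $W'$. In either structure, the conditional law of $O$ is the unique law with the given expectations. By conditional independence, it remains to show that $(L,Z)$ and $(L,V)$ have the same laws as $(L',Z)$ and $(L',V)$.

*Under 3.a.* For bounded $b$, let $\tilde b=E[b(Z)\mid W]=E[b(V)\mid W]$, and define $\tilde b'$ likewise. By Assumption 2.ii these functions are dense in $L^2(W)$ and $L^2(W')$. We have
$$\langle\tilde b_1,\tilde b_2\rangle=E[b_1(Z)b_2(V)],\qquad\langle L_k\tilde b_1,\tilde b_2\rangle=E[c_k(O)b_1(Z)b_2(V)],$$
and the right-hand sides are common to both structures. Hence $\tilde b\mapsto\tilde b'$ extends to a unitary operator $J$ with $J1=1$ and $J(L_kf)=L_k'Jf$.

It follows that $Jp(L)=p(L')$ for every polynomial $p$ in finitely many coordinates. The coordinates are bounded and their joint moments agree, so $L$ and $L'$ have the same law. By density of polynomials, $Jf(L)=f(L')$ for every square integrable $f$. Writing $\tilde b=f_b(L)$ gives $\tilde b'=f_b(L')$, as required.

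*Under 3.b.* For each finite multi-index $\alpha$, choose $h_\alpha$ with $E[h_\alpha(Z)\mid W]=L^\alpha$, taking $h_0=1$. Let $\alpha+e_k$ raise the $k$-th entry by one, and put
$$D=h_{\alpha+e_k}(Z)-c_k(O)h_\alpha(Z).$$
In the first structure $E[D\mid W,V]=0$. Thus $E[D\mid V]=0$, which is a statement about observables. In the second structure, Assumptions 2.i and 2.ii then give $E[D\mid W']=0$. By induction, $E[h_\alpha(Z)\mid W']=(L')^\alpha$.

For bounded $b$ we therefore have
$$E[L^\alpha b(V)]=E[h_\alpha(Z)b(V)]=E[(L')^\alpha b(V)],$$
so $(L,V)$ and $(L',V)$ have the same law. Finally, write $E[b(Z)\mid W]=f(L)$ and $E[b(Z)\mid W']=\bar f(L')$. Both have conditional mean $E[b(Z)\mid V]$ given $V$. Hence $E[f(L)-\bar f(L)\mid V]=0$, and Assumption 2.ii gives $f(L)=\bar f(L)$. ∎

**Lemma A.1.** *Consider two equivalent structures that satisfy Assumptions 1–4, and mark the second with primes. For almost every $r$ there is a rescaling $\tau_r$ of $\mathcal W$ onto $\mathcal W'$ such that $(\tau_r(W),Z,V,O)$ and $(W',Z,V,O)$ have the same law in stratum $r$. Moreover, $g'\circ\tau_r$ is a continuous increasing function of $g$.*

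**Proof.** Fix $r$ and let $T_j=E[S_j\mid W]=E[S_j\mid L]$. By Lemma 2.1, $(T,Z,V,O)$ and $(T',Z,V,O)$ have the same law.

For $j\ge1$, the support of $T_j$ is the closure of the open interval $m_{jr}(I_j)$. Hence $m_{jr}(I_j)=m'_{jr}(I_j')$. Let $\tau_r$ have coordinates $(m_{jr}')^{-1}\circ m_{jr}$. This is a homeomorphism from $\prod I_j$ onto $\prod I_j'$, and it gives the asserted equality of laws. It therefore maps the relative closure of $\mathcal W$ onto that of $\mathcal W'$. Taking interiors gives $\tau_r(\mathcal W)=\mathcal W'$.

The pairs $(\tau_r(W),T_0)$ and $(W',T_0')$ also have the same law. So $m_{0r}\circ g=m_{0r}'\circ g'\circ\tau_r$ almost everywhere, and hence everywhere by continuity. ∎

**Lemma A.2.** *Let $d\ge2$ and let $B\subset B'$ be boxes, which may contain boundary points. Let $g$ be continuous and increasing in each coordinate on $B'$. Let $\sigma:B\to B'$ be a rescaling with $g\circ\sigma=\psi\circ g$ for some function $\psi$. If $\sigma$ has two distinct fixed points, then it is the identity on $B$.*

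**Proof.** Write $B=\prod B_j$, and let $F_j\subset B_j$ be the set of fixed points of $\varphi_j$. Each $F_j$ is nonempty and relatively closed. Monotonicity of $g$ gives the following rule.

(∗) If $w_i\in F_i$ for all $i\ne j$, then $\psi(g(w))-g(w)$ has the same sign as $\varphi_j(w_j)-w_j$, with zero counted as a sign.

Relabel so that $F_1$ contains two points. Fix $k\ne1$ and $p\in F_k$. Hold all coordinates other than $1$ and $k$ at fixed points, and write $g(s,t)$ for the resulting function of two variables.

*Step 1: $F_1$ is an interval.* Otherwise there are $a<b$ in $F_1$ such that $\varphi_1$ moves every point of $(a,b)$, all in the same direction.

Suppose $p$ is not the right endpoint of $B_k$. Choose $t>p$ so close to $p$ that $g(a,t)<g(b,p)$. Then $g(a,t)=g(s_0,p)$ for some $s_0\in(a,b)$. Applying (∗) at both points shows that $\varphi_k$ moves $t$ in that same direction.

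Since $g(a,t)<g(b,p)<g(b,t)$, there is also $s\in(a,b)$ with $g(s,t)=g(b,p)$. Both coordinates of $(s,t)$ move in the same direction, so $\psi$ moves $g(s,t)$. But $\psi$ fixes $g(b,p)$, a contradiction. If $p$ is the right endpoint, take $t<p$ and exchange the roles of $a$ and $b$.

*Step 2: every point is fixed.* Take $s$ in the interior of $F_1$. For $t$ near $p$ we have $g(s,t)=g(s',p)$ for some $s'\in F_1$, and so $t\in F_k$ by (∗). As $p\in F_k$ was arbitrary, $F_k$ is relatively open, and hence equals $B_k$. This holds for every $k\ne1$. Exchanging the roles of $1$ and $k$ gives $F_1=B_1$. ∎

**Lemma A.3.** *Let $d\ge2$. A symmetry that fixes both ends of a nondegenerate axis-parallel segment in $\mathcal W$ is the identity.*

**Proof.** The symmetry $\sigma$ maps the segment onto itself. So there are open boxes $B\subset B'\subset\mathcal W$ around the segment with $\sigma(B)\subset B'$. By Lemma A.2, the interior $A$ of the set of fixed points is nonempty.

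Any $w\in\mathcal W$ in the closure of $A$ is fixed, so we can choose such boxes around $w$. The smaller box meets $A$, and Lemma A.2 gives $w\in A$. Since $\mathcal W$ is connected, $A=\mathcal W$. ∎

**Lemma A.4.** *Let $d\ge2$ and let $g$ be $C^1$ with positive partial derivatives. Every symmetry $\sigma$ is a $C^1$ diffeomorphism, and*
$$\varphi_j'(w_j)=\varphi_k'(w_k)\,\frac{g_j(w)\,g_k(\sigma(w))}{g_k(w)\,g_j(\sigma(w))},\qquad w\in\mathcal W.\tag{A.1}$$
*If $g$ is $C^\infty$, then so are $\sigma$ and $\psi$.*

**Proof.** As a function of its $j$-th argument alone, $g$ is a local diffeomorphism near $w$ and near $\sigma(w)$. So $\varphi_j$ is differentiable at $w_j$ if and only if $\psi$ is differentiable at $g(w)$. In that case
$$g_j(\sigma(w))\,\varphi_j'(w_j)=\psi'(g(w))\,g_j(w).$$

Take any $s\in I_j$ and $k\ne j$. The monotone function $\varphi_k$ is differentiable almost everywhere and $\mathcal W$ is open. We can therefore choose $w\in\mathcal W$ with $w_j=s$ and with $\varphi_k$ differentiable at $w_k$. Then $\psi$ is differentiable at $g(w)$, and so $\varphi_j$ is differentiable at $s$. Thus all the derivatives exist everywhere, and (A.1) follows.

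With the other coordinates held fixed, the right side of (A.1) is continuous in $w_j$, so $\varphi_j$ is $C^1$. The same applies to $\sigma^{-1}$. If $g$ is $C^\infty$, repeated use of (A.1) shows that each $\varphi_j$ is $C^\infty$, and then so is $\psi$. ∎

**Proof of Theorem 3.1.** Take an equivalent structure and the maps $\tau_r$ of Lemma A.1. Fix one stratum $r_0$ for which the lemma holds. For almost every $r$, the map $\tau_{r_0}^{-1}\circ\tau_r$ is a symmetry of the true $g$. If $\Gamma$ is trivial, then $\tau_r=\tau_{r_0}$. Hence $(\tau_{r_0}(W),X,Y,Z,V,C)$ and $(W',X,Y,Z,V,C)$ have the same law.

By Assumption 1, for almost every $w$ and either value of $X$, the conditional law of $Y(x)$ equals that of $Y$ given $W=w$ and $X=x$. Rescaling does not change $W^*$. So the law of $(Y(x),X,W^*)$ is identified.

It remains to show that $\Gamma$ is trivial in each case.

*Case i.* Each $\varphi_j$ is an increasing homeomorphism of a bounded open interval, and so is $\psi$. They extend continuously to the closed intervals and fix the endpoints. The equation $g\circ\sigma=\psi\circ g$ extends to the closed box by continuity. All corners are fixed, so Lemma A.2 applies.

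*Case ii.* Write $a\asymp b$ if $a/b$ is bounded above and away from zero by constants that do not depend on $\sigma\in\Gamma$. By (A.1), $\varphi_j'(w_j)\asymp\varphi_k'(w_k)$ uniformly over $w\in\mathcal W$. On an open box in $\mathcal W$ the coordinates vary independently, so all values of all the $\varphi_j'$ on its sides are comparable.

Fix $p\in\mathcal W$ and put $\lambda_\sigma=\varphi_1'(p_1)$. Every point of $\mathcal W$ is linked to $p$ by a finite chain of overlapping boxes. Hence $\varphi_j'\asymp\lambda_\sigma$ uniformly on each compact subset of $I_j$.

This comparison is in fact uniform on all of $I_j$. If not, it fails along some symmetries $\sigma_n$ and points $t_n$ tending to an endpoint of $I_j$. Choose $w^n\in\mathcal W$ with $w_j^n=t_n$, and pass to a subsequence with limit $\bar w$. The $j$-th coordinate is extremal at $\bar w$, so the normal to the boundary there is parallel to the $j$-th axis. For $k\ne j$, it follows that $\bar w_k$ is not an endpoint of $I_k$. Along the subsequence we then have $\varphi_j'(t_n)\asymp\varphi_k'(w_k^n)\asymp\lambda_{\sigma_n}$, a contradiction.

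Because $\varphi_j$ maps the bounded interval $I_j$ onto itself, its derivative has average one. So there is $c>0$ with $\varphi_j'\ge c$ for every symmetry. Applying this to the iterates of $\sigma$ gives
$$|\varphi_j^{n+1}(t)-\varphi_j^n(t)|\ge c\,|\varphi_j(t)-t|.$$
The sequence $\varphi_j^n(t)$ is monotone and bounded, so the left side tends to zero. Hence $\varphi_j(t)=t$.

*Case iii.* Let $\ell=\log(g_1/g_2)$. By (A.1), $\ell\circ\sigma-\ell$ is a function of $w_1$ plus a function of $w_2$. Taking the mixed derivative gives
$$\kappa(\sigma(w))\,\varphi_1'(w_1)\varphi_2'(w_2)=\kappa(w).$$
So $\sigma$ preserves the finite measure $|\kappa(w)|\,dw$. Its marginal distribution functions $H_j$ therefore satisfy $H_j\circ\varphi_j=H_j$. Choose an open box on which $\kappa\neq0$. Each $H_j$ is nondecreasing, and is increasing on the corresponding side of the box. Thus $\sigma$ fixes the box pointwise, and Lemma A.3 applies.

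For the example after the theorem, $\kappa$ is continuous with compact support. If it vanished identically, $\ell$ would be additive with compact support, and hence zero. Then $b$ would be constant on each line $w_1+w_2=\text{const}$, and hence zero.

*Case iv.* Let $\mathcal P$ be the space of polynomials of degree at most 11, and write $g^P=g^0+\chi P$. Call the $N=\binom{d+5}{5}$ Taylor coefficients of order at most five the *jet* of a function at a point.

For $p\ne q$, a polynomial in $\mathcal P$ can be given arbitrary jets at both points. To see this, use $l_q^6P_1+l_p^6P_2$. Here $P_1$ and $P_2$ have degree at most five, $l_q$ is affine and vanishes at $q$ but not at $p$, and $l_p$ does the reverse. Since $\chi>0$, the jets of $g^P$ at $p$ and $q$ can also be chosen freely.

Let $\theta$ collect the $5d+6$ coefficients in
$$\sigma_\theta(w)_j=q_j+\sum_{i=1}^5\theta_{ji}(w_j-p_j)^i,\qquad\psi_\theta(v)=\sum_{i=0}^5\theta_{0i}\big(v-g^P(p)\big)^i,$$
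where $\theta_{j1}>0$ for $j\geq1$. For distinct $p,q\in\mathcal W$, let $\Phi(P,p,q,\theta)\in\mathbb R^N$ be the jet at $p$ of $g^P\circ\sigma_\theta-\psi_\theta\circ g^P$.

The map $\Phi$ is a smooth submersion. Indeed, we can vary $P$ so that the jet of $g^P$ at $p$ stays fixed while its jet at $q$ moves in any direction. Composition with $\sigma_\theta$ is an invertible linear map on jets. Therefore $\Phi^{-1}(0)$ is a manifold of dimension
$$\dim\mathcal P+7d+6-N.$$
For $d=2$ we have $N=21>20=7d+6$, and the gap increases with $d$. So the projection of $\Phi^{-1}(0)$ on $\mathcal P$ is a null set.

Suppose $g^P$ has positive partial derivatives and a symmetry with $q=\sigma(p)\ne p$. By Lemma A.4, $\sigma$ and $\psi$ are smooth, and their Taylor coefficients give a zero of $\Phi$. Thus $P$ belongs to that null set.

To construct the weight mentioned after the theorem, take a locally finite smooth partition of unity $(\chi_n)_{n\ge1}$ on $\mathcal W$ with compact supports. Set $\chi=\sum_n\epsilon_n\chi_n$, where $\epsilon_n>0$ is so small that $|\nabla(\epsilon_n\chi_nP)|\le2^{-n-1}\min_jg_j^0$ pointwise for all $P$ in the unit ball of $\mathcal P$. ∎

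**Proof of Theorem 3.2.** Take an equivalent structure and apply Lemma A.1. In that structure, $Y(0)$ has distribution function $F_0(\cdot\mid\tau_0^{-1}(w))$ given $W'=w$, for almost every $w$. Among the treated, $W'$ has the law of $\tau_1(W)$. This gives the stated formula with $\sigma=\tau_0^{-1}\circ\tau_1\in\Gamma$.

Conversely, let $\sigma\in\Gamma$. Keep the observables unchanged, and set $W'=W$ if $X=0$ and $W'=\sigma(W)$ if $X=1$. By Lemma A.4, $W'$ has a positive density on $\mathcal W$ in each arm. Assumptions 2 and 3 are unaffected by a relabeling within an arm. Assumption 4 holds with the same $g$, and with treated links $m_{j1}\circ\varphi_j^{-1}$ and $m_{01}\circ\psi^{-1}$.

Put $Y'(x)=Y$ when $X=x$. When $X\ne x$, draw $Y'(x)$ from the law of $Y$ given $W'$ in arm $x$. Then $Y'(x)\perp X\mid W'$. We have constructed an equivalent structure in which $Y'(0)$ has the stated distribution among the treated.

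Finally, if two symmetries share the stated $d+1$ numbers, then they agree at $p$ and at $q$. Apply Lemma A.3 to one composed with the inverse of the other. ∎

**Proof of Theorem 3.3.** For part i, the construction in the previous proof works for every rescaling that is a $C^1$ diffeomorphism of $\mathcal W$. When $d=1$ each such map is a symmetry, and without (3.2) no symmetry property is needed.

These maps form a convex set. By dominated convergence, $E[\mu_0(\sigma(W))\mid X=1]$ is continuous along segments in this set, so its values form an interval. For any $\bar w\in\mathcal W$ there are such maps $\sigma_n$ that converge pointwise to the constant $\bar w$. The corresponding values converge to $\mu_0(\bar w)$, which proves the claim.

For part ii, we have $g(\lambda w+b)=\lambda g(w)+g(b)$. When $\mu_0=g$, translation by $b$ changes the counterfactual mean by $\sum_jb_j$. ∎

**Lemma A.5.** *Let $d\ge2$ and let $g$ be $C^1$ on $[0,1]^d$ with positive partial derivatives. There is a constant $M$ with the following property. If $\sigma$ is a rescaling of $[0,1]^d$ onto itself, and*
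$$g(w)=g(w')\implies|g(\sigma(w))-g(\sigma(w'))|\le\delta,$$
*then $\sup_w|\sigma(w)-w|\le M\delta$.*

**Proof.** The constant $M$ may change from line to line, but depends only on $g$. We may assume that $\delta$ is small. By holding the other coordinates at zero, we may also assume that $d=2$.

After subtracting a constant and changing each axis by a $C^1$ diffeomorphism, $g$ is defined on $[0,b_1]\times[0,b_2]$ and satisfies $g(s,0)=s$ and $g(0,t)=t$. Label the axes so that $b_1\le b_2$, and put $e_j(t)=\varphi_j(t)-t$.

Comparing $(t,0)$ with $(0,t)$ gives $|e_1(t)-e_2(t)|\le\delta$ for $t\le b_1$. If $g(s,t)\le b_1$, comparing $(s,t)$ with $(g(s,t),0)$ and using the mean value theorem gives
$$\big|\alpha e_1(s)+\beta e_2(t)-e_1(g(s,t))\big|\le\delta.\tag{A.2}$$
Here $(\alpha,\beta)$ is the gradient of $g$ at a point between $(s,t)$ and $\sigma(s,t)$. In particular, when $g(t,t)\le b_1$,
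$$(\alpha+\beta)|e_1(t)|\le|e_1(g(t,t))|+(1+\beta)\delta.\tag{A.3}$$

*Step 1: a nearly fixed point close to zero.* Let $t_0=b_1$ and define $t_{n+1}$ by $g(t_{n+1},t_{n+1})=t_n$. Since $g(t,t)>t$ for $t>0$, this sequence decreases to zero. Both partial derivatives equal one at the origin. Fix $n$ so that $c=t_n$ satisfies $2c\le b_1$ and both partial derivatives lie in $[0.9,1.1]$ on $[0,2c]^2$.

As $e_1(t_0)=0$, applying (A.3) $n$ times gives $|e_1(c)|\le M\delta$. For small $\delta$, monotonicity then implies that both $\varphi_j$ map $[0,c]$ into $[0,2c]$.

*Step 2: a contraction on $[0,c]$.* Let $\Delta=\sup_{[0,c]}|e_1|$. For $t\le t_{n+1}$, (A.3) gives
$$|e_1(t)|\le\Delta/1.8+M\delta.$$
For $s\in[t_{n+1},c]$ we have $g(s,0)\le c\le g(s,t_{n+1})$, so $g(s,t)=c$ for some $t\le t_{n+1}$. Then (A.2) gives
$$0.9\,|e_1(s)|\le1.1\,|e_2(t)|+|e_1(c)|+\delta\le1.1\,\Delta/1.8+M\delta.$$
Together these imply $\Delta\le0.7\Delta+M\delta$. So $|e_1|$ and $|e_2|$ are at most $M\delta$ on $[0,c]$.

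*Step 3: propagation.* Let $\gamma>0$ be a lower bound on the partial derivatives. For $s\in(c,b_1]$ there is $s'\in(0,s)$ with $g(s',c)=s$, and $s'\le s-\gamma c$. By (A.2), $|e_1(s)|\le M|e_1(s')|+M\delta$. Repeating this a bounded number of times leads into $[0,c]$. Hence $|e_1|\le M\delta$ on $[0,b_1]$. The same propagation with the axes exchanged bounds $|e_2|$ on $[0,b_2]$. ∎

**Proof of Theorem 4.1.** Extend $\psi^*$ to a $\Lambda$-Lipschitz function on $\mathbb R$. By (4.1), the criterion at $(\varphi^*,\psi^*)$ is at most $(1+\Lambda)\epsilon$. It follows that
$$\sup_u\big|G_1(\hat\varphi(u))-\hat\psi(G_0(u))\big|\le2(1+\Lambda)\epsilon+\eta.$$
Let $\sigma=(\varphi^*)^{-1}\circ\hat\varphi$, so that $G_1\circ\hat\varphi=\psi^*\circ G_0\circ\sigma$. If $G_0(u)=G_0(u')$, then the display and the Lipschitz continuity of $(\psi^*)^{-1}$ give
$$|G_0(\sigma(u))-G_0(\sigma(u'))|\le M(\epsilon+\eta).$$
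Lemma A.5, applied to $G_0$, yields $\sup_u|\sigma(u)-u|\le M(\epsilon+\eta)$ for a larger $M$. The result follows because $\hat\varphi=\varphi^*\circ\sigma$ and $\varphi^*$ is Lipschitz. ∎
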